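\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)},leftmargin=*}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathfrak d}
\newcommand{\rr}{\mathfrak r}
\newcommand{\h}{\hfill$\square$}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
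\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\bf Exact Limits of the Intersection Rule\\ for Quasi-Nearly Convex $G_\delta$ Sets in Banach Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Let $K$ be a closed convex set with nonempty quasi-relative interior in a Banach space. We prove that the quasi-nearly convex $G_\delta$ sets with closure $K$ are stable under finite, or countable, intersections if and only if the density of $K$ is smaller than $\min\{\dd,\rr\}$, the minimum of the dominating and reaping numbers. From this density on, the rule fails already for two relatively open sets. Thus it holds for separable $K$, fails for $K=\ell_\infty$, and is independent of ZFC for $K=\ell_2(\omega_1)$. The same construction gives two further sharp bounds. Approximation by polytopes characterizes quasi-near convexity of dense $G_\delta$ subsets of $K$ exactly when $K$ is separable. For mappings into a nonzero Banach space whose domains have closure $K$, quasi-near convexity always passes from the graph to the values over the quasi-relative interior of the domain exactly when $K$ is finite-dimensional.}

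\section{Introduction}

A subset of $\R^n$ is {\em nearly convex} if it has a dense convex subset. Such sets entered convex analysis through Minty's work on maximal monotone operators \cite{Minty}, and they obey much of the calculus of convex sets. A basic part of this calculus is the {\em intersection rule}: if finitely many nearly convex sets have a common relative interior point, then their intersection is nearly convex; see \cite[Corollary~4.8]{MMW} and the references there. Near convexity also passes to qualified sums of functions, and from the graph of a set-valued mapping to its values over the relative interior of the domain \cite[Corollary~4.3 and Theorem~3.9]{NTY}.

Long, Mordukhovich, and Nam \cite{LMN} carried the notion to infinite dimensions under the name of {\em quasi-near convexity}. They proved stability under continuous linear images, separation theorems, and versions of Rockafellar's formula for the relative interior of a graph. Three parts of the finite-dimensional theory are not extended in their paper. There is no intersection rule. The intrinsic description in \cite[Proposition~5.2]{LMN} is confined to $\R^n$. Finally, quasi-near convexity of the values of a mapping is a hypothesis in \cite[Theorem~6.2(b)]{LMN} and no longer a conclusion. We determine how far their theory can be improved in these three directions in Banach spaces.

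The closest infinite-dimensional intersection rule known to us is \cite[Proposition~3.3]{LMNW}, where the dense convex subsets are required to have interior points. There, as in $\R^n$, each set contains the relative interior of its closure, and the rule reduces to the convex case. No such reduction is available for quasi-nearly convex sets, even open ones. Some regularity has to be imposed, as two parallel dense hyperplanes show. We work with {\em $G_\delta$ sets}, a class that includes open sets, closed sets, quasi-relative interiors of closed convex sets, and epigraphs of upper semicontinuous functions.

Fix a closed convex set $K$ with nonempty quasi-relative interior. Our main result, Theorem~\ref{main}, says that quasi-nearly convex $G_\delta$ sets with closure $K$ are stable under countable intersections if and only if
\[
\dens(K)<\min\{\dd,\rr\}.
\]
Here $\dd$ and $\rr$ are two classical cardinals between $\aleph_1$ and the continuum. When the inequality fails, we construct two dense relatively open quasi-nearly convex subsets of $K$ whose intersection does not even have a dense star-shaped subset. If $K$ is the whole space, these sets are open and dense, so no interiority or quasi-regularity assumption restores the rule. The other two directions have different thresholds. A description of dense quasi-nearly convex $G_\delta$ subsets of $K$ by polytopes holds exactly for separable $K$, and the theorem on values holds exactly for finite-dimensional domains. All three equivalences are theorems of ZFC.

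Several earlier ideas enter the proofs. The combinatorial step in Lemma~\ref{baire} adapts a lemma of Mej\'{\i}a, in the form proved by Szewczak and Tsaban \cite[Lemma~3.4]{ST}; see also \cite{KW} for the cardinal $\min\{\dd,\rr\}$. The separable half of Theorem~\ref{polytope} is a generic-sequence argument in the manner of Mycielski \cite{Myc}. Common dense subspaces for countably many operators on separable spaces appear in linear dynamics \cite{AS,Gri}. The covering in the nonseparable half of that theorem is in the spirit of \cite{SV}.

Section~2 collects the notation and background facts. Section~3 contains the geometric construction behind our counterexamples. Section~4 proves the main result and derives exact intersection and sum rules from it. Section~5 treats the description by polytopes, and Section~6 treats the values of set-valued mappings.

\section{Preliminaries}

All spaces $X,Y$ are real Banach spaces, $\N=\{1,2,\ldots\}$, and $\B(x,r)$ is a closed ball. We write $\co$, $\cone$, $\aff$, and $\spn$ for the convex, conic, affine, and linear hulls, where $\cone(\Om):=\{tx\mid t\ge0,\ x\in\Om\}$. The {\em density} $\dens(\Om)$ is the least cardinality of a dense subset of $\Om$. The distance to the empty set is $\infty$. A set $C$ is {\em star-shaped} if there is $a\in C$ such that $[a,b]\subset C$ for all $b\in C$.

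The interior of $\Om$ in its closed affine hull is denoted by $\ri(\Om)$. The {\em quasi-relative interior} of $\Om$ is
\[
\qri(\Om):=\{x\in\Om\mid \overline{\cone}(\Om-x)\text{ is a linear subspace}\}.
\]
Since $\Om-x$ and $\overline\Om-x$ have the same closed conic hull, every set satisfies
\begin{equation}\label{trace}
\qri(\Om)=\Om\cap\qri(\overline\Om).
\end{equation}

\begin{definition}[\cite{LMN}]
A set $\Om\subset X$ is {\sc quasi-nearly convex} if $C\subset\Om\subset\overline C$ for some convex set $C$ with $\qri(C)\ne\emptyset$. A function, or a set-valued mapping, is quasi-nearly convex if its epigraph, or its graph, has this property.
\end{definition}

Quasi-nearly convex sets are nonempty and connected. Their closures are precisely the closed convex sets with nonempty quasi-relative interior. The class is stable under products with a Banach space and under continuous linear images \cite[Theorem~5.16(c)]{LMN}. A set $\Om$ is {\em quasi-regular} if $\cone(\Om-x)$ is a linear subspace for all $x\in\qri(\Om)$. Open sets are clearly quasi-regular.

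We use the following standard facts about a convex set $C$; see \cite{BL} and \cite[Sections~3 and~5]{LMN}. A point $x\in C$ lies in $\qri(C)$ if and only if each $x^*\in X^*$ that attains its maximum over $C$ at $x$ is constant on $C$. We have $t\qri(C)+(1-t)C\subset\qri(C)$ for $0<t\le1$, so $\qri(C)$ is convex, and it is dense in $C$ when nonempty. If $\ri(C)\neq\emptyset$, then $\aff(C)$ is closed and $\qri(C)=\ri(C)$. We also note that, by compactness of polytopes,
\begin{equation}\label{opentuples}
\{(x_1,\ldots,x_k)\in X^k\mid\co\{x_1,\ldots,x_k\}\subset G\}\ \text{ is open for every open }G\subset X.
\end{equation}

The next two lemmas are essentially known; compare \cite{Phelps} for the first and \cite{BL,Yamabe} for the second. We include the short proofs.

\begin{lemma}\label{gdelta}
If $K\subset X$ is closed and convex, then $\qri(K)$ is a $G_\delta$ set.
\end{lemma}
{\bf Proof.} We may assume that there is $x_0\in\qri(K)$. A functional that is not constant on $K$ cannot attain its maximum over $K$ at $x_0$. Hence $K\setminus\qri(K)$ is the union over $n\in\N$ of the sets
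\[
\{x\in K\mid \exists x^*:\ \|x^*\|\le n,\ \langle x^*,x-x_0\rangle=1,\ \langle x^*,y-x\rangle\le0\text{ for all }y\in K\}.
\]
These sets are closed by the weak$^*$ compactness of dual balls. \h

\begin{lemma}\label{section}
Let $C\subset X$ be convex, let $T\colon X\to Y$ be continuous and linear with $T(C)$ finite-dimensional, and let $u\in\ri(T(C))$. Then $C_u:=C\cap T^{-1}(u)$ is dense in $\overline C\cap T^{-1}(u)$. If $\qri(C)\ne\emptyset$, then $\qri(C_u)\neq\emptyset$.
\end{lemma}
{\bf Proof.} Choose a polytope $P\subset C$ and $\delta>0$ with $T(P)\supset\B(u,\delta)\cap\aff(T(C))$. Let $c_k\in C$ converge to a point $x$ with $Tx=u$, and put $t_k:=\|Tc_k-u\|/\delta$. There are $p_k\in P$ with $Tc_k-u=-t_k(Tp_k-u)$. The points $(c_k+t_kp_k)/(1+t_k)$ lie in $C_u$ and converge to $x$.

Now let $z_0\in\qri(C)$. Since $u\in\ri(T(C))$, there are $c\in C$ and $t\in(0,1)$ such that $z:=tz_0+(1-t)c$ satisfies $Tz=u$. Then $z\in\qri(C)$. The image of the convex set $\cone(C-z)$ under $T$ is a finite-dimensional linear subspace. By the first assertion, $\cone(C_u-z)=\cone(C-z)\cap\ker T$ is dense in the linear subspace $\overline{\cone}(C-z)\cap\ker T$. Thus $z\in\qri(C_u)$. \h

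It remains to recall two cardinals; see \cite{Blass}. The {\em dominating number} $\dd$ is the least cardinality of a family $\mathcal D\subset\N^\N$ such that each $g\in\N^\N$ is eventually majorized by some $f\in\mathcal D$. After adding all finite modifications of its members to $\mathcal D$, we may require $g\le f$ everywhere.

A set $N\subset\N$ {\em splits} $R\subset\N$ if both $R\cap N$ and $R\setminus N$ are infinite. The {\em reaping number} $\rr$ is the least cardinality of a family $\mathcal R$ of infinite subsets of $\N$ such that no single set splits all of them. After adding all cofinite subsets of its members to $\mathcal R$, we may require that each $N\subset\N$ contains, or is disjoint from, some $R\in\mathcal R$. We put
\[
\theta:=\min\{\dd,\rr\}.
\]
One has $\aleph_1\le\theta\le2^{\aleph_0}$, and Martin's axiom implies $\theta=2^{\aleph_0}$.

\section{Thin Affine Subspaces and Obstacles}

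Throughout this section, $K\subset X$ is an infinite-dimensional closed convex set with $\qri(K)\ne\emptyset$, and $\kappa:=\dens(K)$. Our aim is to build closed obstacles that miss a dense convex subset of $K$ but meet all segments from a prescribed family. The first step produces many dense convex subsets made of well separated compact pieces.

\begin{proposition}\label{thin}
There are affine subspaces $E_\xi\subset\aff(K)$ for $\xi<\kappa$, numbers $r_n>0$ for $n\in\N$, and families $\mathcal P_{\xi,n}$ of nonempty compact subsets of $E_\xi$ such that, with $M_{\xi,n}:=\bigcup\mathcal P_{\xi,n}$, the following hold:
\begin{enumerate}
\item $K\cap E_\xi$ is dense in $K$, and every set between $K\cap E_\xi$ and $K$ is quasi-nearly convex.
\item $\spn(E_\xi)\cap\spn(E_\zeta)=\{0\}$ for $\xi\ne\zeta$.
\item Each point of $E_\xi$ lies in $M_{\xi,n}$ for all sufficiently large $n$.
\item Distinct members of $\mathcal P_{\xi,n}$ are at distance at least $r_n$ from each other. The same is true of $M_{\xi,n}$ and $M_{\zeta,n}$ for $\xi\ne\zeta$.
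\end{enumerate}
\end{proposition}
{\bf Proof.} Let $\{O_\eta\}_{\eta<\kappa}$ be a base of $K$ consisting of nonempty relatively open sets. Let $\alpha\mapsto(\xi(\alpha),\eta(\alpha))$ be a bijection of $\kappa$ onto $\kappa\times\kappa$. We choose recursively
\[
d_\alpha\in\big(O_{\eta(\alpha)}\cap\qri(K)\big)\setminus Z_\alpha,\qquad Z_\alpha:=\overline{\spn}\{d_\beta\mid\beta<\alpha\}.
\]
To see that this is possible, note that $Z_\alpha$ is finite-dimensional if $\kappa=\aleph_0$ and has density less than $\kappa$ otherwise. Hence it does not contain $K$. By the convexity of $K$, it then contains no nonempty relatively open subset of $K$. Thus $O_{\eta(\alpha)}\setminus Z_\alpha$ is nonempty and relatively open, and so it meets $\qri(K)$.

Put $\Gamma_\xi:=\{\alpha\mid\xi(\alpha)=\xi\}$, $D_\xi:=\{d_\alpha\mid\alpha\in\Gamma_\xi\}$, and $E_\xi:=\aff(D_\xi)$. The set $D_\xi\subset\qri(K)$ is dense in $K$, which gives (a) by \eqref{trace}. The vectors $d_\alpha$ are linearly independent, which gives (b).

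Call a nonempty set $J\subset\kappa$ {\em $n$-admissible} if $|J|\le n$ and all $\alpha\in J$ satisfy $\|d_\alpha\|\le n$ and $\dist(d_\alpha,Z_\alpha)\ge1/n$. For such $J$, define the compact set
\[
P_{n,J}:=\Big\{\sum_{\alpha\in J}t_\alpha d_\alpha\ \Big|\ \sum_{\alpha\in J}t_\alpha=1,\ \ \frac1n\le|t_\alpha|\le n\text{ for all }\alpha\in J\Big\}.
\]
Let $\mathcal P_{\xi,n}$ consist of the nonempty sets $P_{n,J}$ with $J\subset\Gamma_\xi$. Property (c) is then immediate.

For (d), take distinct $n$-admissible sets $J,J'$ and points $p\in P_{n,J}$, $q\in P_{n,J'}$. Write
\[
v:=p-q=\sum_{i=1}^k s_id_{\alpha_i},\qquad J\cup J'=\{\alpha_1<\cdots<\alpha_k\},\quad k\le2n.
\]
Since $\dist(d_{\alpha_k},Z_{\alpha_k})\ge1/n$, we have $|s_k|\le n\|v\|$, and therefore $\|v-s_kd_{\alpha_k}\|\le(1+n^2)\|v\|$. Repeating this step gives $|s_i|\le n(1+n^2)^{2n}\|v\|$ for all $i$. An index that belongs to only one of $J,J'$ has a coefficient of modulus at least $1/n$. Hence $\|p-q\|\ge r_n:=n^{-2}(1+n^2)^{-2n}$, which proves (d). \h

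We keep this notation from now on. By (c) and (d), the sets $M_{\xi,n}$ are closed and the subspaces $E_\xi$ are pairwise disjoint. For each fixed $n$, the open sets
\begin{equation}\label{tubes}
W_{\xi,n}:=\{x\in X\mid\dist(x,M_{\xi,n})<r_n/2\},\qquad\xi<\kappa,
\end{equation}
are pairwise disjoint as well.

The next lemma shows that $E_\xi$ has neighborhoods that are uniformly small on a closed family of segments.

\begin{lemma}\label{segments}
Let $\xi<\kappa$ and $\ell,\delta>0$. Let $\Lambda\subset X\times X$ be a closed set disjoint from $E_\xi\times E_\xi$ such that $\|b-a\|\le\ell$ for all $(a,b)\in\Lambda$. Then there is an open set $V\supset E_\xi$ such that, for every $(a,b)\in\Lambda$, the set
\[
\{t\in[0,1]\mid a+t(b-a)\in V\}
\]
has Lebesgue measure less than $\delta$.
\end{lemma}
{\bf Proof.} Put $k_n:=1+3\ell/r_n$ and $\delta_n:=2^{-n-1}\delta/k_n$. Fix $n$ and $P\in\mathcal P_{\xi,n}$. We claim that there is $\eta\in(0,r_n/3]$ such that, for all $(a,b)\in\Lambda$, the set of $t\in[0,1]$ with $\dist(a+t(b-a),P)<\eta$ has diameter at most $\delta_n$.

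Otherwise there are $(a_j,b_j)\in\Lambda$ and $s_j,t_j\in[0,1]$ with $t_j-s_j>\delta_n$ such that the distances from $a_j+s_j(b_j-a_j)$ and $a_j+t_j(b_j-a_j)$ to $P$ tend to zero. Along a subsequence, these two points converge to some $p,q\in P$, while $s_j\to s$ and $t_j\to t>s$. It follows that
\[
a_j\to p-\frac{s}{t-s}(q-p),\qquad b_j\to p+\frac{1-s}{t-s}(q-p).
\]
Both limits lie in the affine subspace $E_\xi$. Since $\Lambda$ is closed, this contradicts the assumption and proves the claim.

Let $V_{n,P}$ be the open $\eta$-neighborhood of $P$ given by the claim, and let $V$ be the union of all the sets $V_{n,P}$. Then $V\supset E_\xi$. For fixed $n$, the sets $V_{n,P}$ are at mutual distance at least $r_n/3$, so a segment of length at most $\ell$ meets at most $k_n$ of them. The measure in question is thus at most $\sum_nk_n\delta_n=\delta/2$. \h

A nonseparable set has room for $\kappa$ obstacles that do not accumulate anywhere.

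\begin{lemma}\label{balls}
If $\kappa>\aleph_0$, then there are $z_j\in K$ and $\rho_j>0$ for $j<\kappa$ such that the indexed family of balls $\B(z_j,2\rho_j)$ is locally finite in $X$.
\end{lemma}
{\bf Proof.} The closed set $K$ is not compact, so it contains a sequence $\{w_m\}$ with no cluster point in $X$. Let $N_m$ be a maximal $(1/m)$-separated subset of $K\cap\B(0,m)$. The union of these sets is dense in $K$, so there are at least $\kappa$ pairs $(m,y)$ with $y\in N_m$. For each of them put
\[
t_m:=\frac1{m(m+\|w_m\|)},\qquad z_{m,y}:=w_m+t_m(y-w_m)\in K,\qquad\rho_{m,y}:=\frac{t_m}{8m}.
\]
For fixed $m$, the balls $\B(z_{m,y},2\rho_{m,y})$ are at mutual distance at least $t_m/(2m)$ and lie in $\B(w_m,2/m)$. The family $\{\B(w_m,2/m)\}_{m\in\N}$ is locally finite, and the conclusion follows. \h

We can now turn a covering of $K$ into an obstruction to convexity.

\begin{theorem}\label{obstacles}
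Let $\kappa>\aleph_0$. Suppose that $K$ is covered by closed sets $A_\gamma\subset X$, $\gamma\in I$, where $|I|\le\kappa$ and each $A_\gamma$ is disjoint from some subspace $E_{\xi_\gamma}$. Then there is a locally finite family of closed sets $S_{\gamma,m}$, $(\gamma,m)\in I\times\N$, such that $S_{\gamma,m}\cap E_{\xi_\gamma}=\emptyset$ and no star-shaped subset of $K\setminus\bigcup_{\gamma,m}S_{\gamma,m}$ is dense in $K$.
\end{theorem}
{\bf Proof.} Assign distinct balls of the family from Lemma~\ref{balls} to the pairs $(\gamma,m)$. Fix one pair, and let $\B(z,2\rho)$ be its ball. Apply Lemma~\ref{segments} to $\xi=\xi_\gamma$ with
\[
\Lambda:=\big(A_\gamma\cap\B(0,m)\big)\times\B(z,\rho),\qquad\ell:=m+\|z\|+\rho,\qquad\delta:=\rho/\ell<1.
\]
With the resulting set $V$, put $S_{\gamma,m}:=\B(z,2\rho)\setminus V$. These closed sets form a locally finite family, and $S_{\gamma,m}$ misses $E_{\xi_\gamma}$.

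If $(a,b)\in\Lambda$, then $a+t(b-a)\in\B(z,2\rho)$ for all $t\in[1-\delta,1]$. By the choice of $V$, at least one of these points is outside $V$. Hence $[a,b]$ meets $S_{\gamma,m}$.

Let $C\subset K$ be dense in $K$ and star-shaped with respect to $a$. Choose $(\gamma,m)$ with $a\in A_\gamma\cap\B(0,m)$. By density, $C$ has a point $b$ in the corresponding ball $\B(z,\rho)$. Then the segment $[a,b]\subset C$ meets $S_{\gamma,m}$, as required. \h

\section{Intersections of Quasi-Nearly Convex Sets}

The positive half of the main result rests on a version of the Baire theorem. It allows uncountably many open sets, provided that countably many dense sets account for their density.

\begin{lemma}\label{baire}
Let $Q_1,Q_2,\ldots$ be dense subsets of a complete metric space $(Z,d)$. Let $\mathcal U$ be a family of fewer than $\theta$ open subsets of $Z$ such that each $U\in\mathcal U$ contains some $Q_{i(U)}$. Then $\bigcap\mathcal U$ is dense in $Z$.
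\end{lemma}
{\bf Proof.} Fix $q_\emptyset\in Z$ and $\eps>0$. Let $T_n$ be the finite set of integer sequences $s=(s_1,\ldots,s_n)$ with $1\le s_k\le k$, and let $T_0:=\{\emptyset\}$. For $s\in T_{n-1}$ and $1\le i\le n$, choose recursively
\[
q_{(s,i)}\in Q_i\quad\text{with}\quad d(q_{(s,i)},q_s)\le2^{-n}\eps,
\]
taking $q_{(s,i)}:=q_s$ whenever $q_s\in Q_i$. For each infinite sequence $b$ with $1\le b_k\le k$, the points $q_{b|n}$ converge to some $q_b$, and $d(q_b,q_{b|n})\le2^{-n}\eps$ for all $n\ge0$. It suffices to find $b$ with $q_b\in\bigcap\mathcal U$.

Let $U\in\mathcal U$. Since each $T_{n-1}$ is finite, there is a strictly increasing $f_U\colon\N\to\N$ such that $U$ contains the closed ball of radius $2^{-f_U(n)}\eps$ about $q_{(s,i(U))}$ for all $n\ge i(U)$ and $s\in T_{n-1}$. The points $q_{b|k}$ do not move while $b_k$ stays constant. Therefore, for every $n$,
\begin{equation}\label{run}
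b_k=i(U)\text{ for all }k\in[n,f_U(n)]\quad\Longrightarrow\quad q_b\in U.
\end{equation}

Since $|\mathcal U|<\dd$, there is a strictly increasing $g\colon\N\to\N$ with $g(n)>n$ such that, for each $U$, the inequality $g(n)>f_U(f_U(n))$ holds for infinitely many $n$. Put $n_1:=1$, $n_{j+1}:=g(n_j)$, and $I_j:=[n_j,n_{j+1})$. Each of the sets
\[
R_U:=\{j\in\N\mid [n,f_U(n)]\subset I_j\text{ for some }n\}
\]
is infinite. Indeed, let $g(n)>f_U(f_U(n))$ and $n\in I_j$. If $f_U(n)<n_{j+1}$, then $j\in R_U$. Otherwise
\[
f_U(n_{j+1})\le f_U(f_U(n))<g(n)<n_{j+2},
\]
and $j+1\in R_U$.

Since $|\mathcal U|<\rr$, we can choose successively pairwise disjoint sets $N_1,N_2,\ldots\subset\N$ such that $N_i$ splits all the infinite sets $R_U\setminus(N_1\cup\cdots\cup N_{i-1})$. Put $b_k:=i$ if $k\in I_j$ with $j\in N_i$ and $j\ge i$. Put $b_k:=1$ for all other $k$. Then $b_k\le k$ because $n_j\ge j$. For each $U$ there is $j\in R_U\cap N_{i(U)}$ with $j\ge i(U)$, so \eqref{run} gives $q_b\in U$. \h

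Here is the main result.

\begin{theorem}\label{main}
Let $K\subset X$ be a closed convex set with $\qri(K)\neq\emptyset$. The following are equivalent:
\begin{enumerate}
\item $\dens(K)<\min\{\dd,\rr\}$.
\item If $\Om_1,\Om_2,\ldots$ are quasi-nearly convex $G_\delta$ sets with closure $K$, then $\bigcap_i\Om_i$ is quasi-nearly convex with closure $K$.
\item If $\Om_1,\Om_2$ are quasi-nearly convex, dense, and relatively open subsets of $K$, then $\Om_1\cap\Om_2$ is quasi-nearly convex.
\end{enumerate}
If {\rm(a)} fails, there are sets $\Om_1,\Om_2$ as in {\rm(c)} such that no star-shaped subset of $\Om_1\cap\Om_2$ is dense in $K$.
\end{theorem}
{\bf Proof.} (a)$\Longrightarrow$(b): Put $\kappa:=\max\{\dens(K),\aleph_0\}<\theta$. By Lemma~\ref{gdelta}, we may add $\qri(K)$ to the sequence $\{\Om_i\}$. It is then enough to find a convex set $C\subset\bigcap_i\Om_i$ that is dense in $K$, because \eqref{trace} gives $\qri(C)=C\neq\emptyset$.

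Write $\Om_i=\bigcap_mG_{i,m}$ with open sets $G_{i,m}\subset X$. Inside a dense convex subset of $\Om_i$, choose a set $Q_i$ that is dense in $K$ and has cardinality at most $\kappa$. Let $\{O_\alpha\}_{\alpha<\kappa}$ list a base of $K$ consisting of nonempty relatively open sets. We construct points $x_\alpha\in O_\alpha$ such that
\begin{equation}\label{invariant}
\co\big(Q_i\cup\{x_\beta\mid\beta\le\alpha\}\big)\subset\Om_i\quad\text{for all }i.
\end{equation}
Suppose that this has been done below $\alpha$, and put $H_i:=Q_i\cup\{x_\beta\mid\beta<\alpha\}$. Then $\co(H_i)\subset\Om_i$, since a convex combination involves only finitely many points. For $i,m\in\N$ and finite $H\subset H_i$, consider
\[
U_{i,m,H}:=\{x\in K\mid\co(H\cup\{x\})\subset G_{i,m}\}.
\]
This set is relatively open by \eqref{opentuples}, and it contains $Q_i$. There are at most $\kappa$ such sets. Lemma~\ref{baire} gives a point $x_\alpha\in O_\alpha$ lying in all of them, and this point satisfies \eqref{invariant}. The set $C:=\co\{x_\alpha\mid\alpha<\kappa\}$ has the required properties.

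(b)$\Longrightarrow$(c): Relatively open subsets of $K$ are $G_\delta$ sets.

(c)$\Longrightarrow$(a): Suppose that $\kappa:=\dens(K)\ge\theta$, and use the notation of Section~3. We first cover $X$ by at most $\kappa$ closed sets, each of which misses $E_1$ or $E_2$. There are two cases.

(A) $\kappa\ge\dd$. Let $\mathcal D$ be a family of cardinality $\dd$ that dominates every function everywhere. For $f\in\mathcal D$, the closed set
\[
A_f:=\{x\in X\mid\dist(x,M_{1,n})\ge1/f(n)\text{ for all }n\}
\]
misses $E_1$. A point outside $E_1$ has positive distance to each $M_{1,n}$, so it lies in some $A_f$. The remaining set $E_1$ is covered by the countably many closed sets $M_{1,n}$, which miss $E_2$.

(B) $\kappa\ge\rr$. Let $\mathcal R$ be a family of $\rr$ infinite sets such that each subset of $\N$ contains, or is disjoint from, one of them. For $R\in\mathcal R$ and $i=1,2$, put
\[
A_{R,i}:=X\setminus\bigcup_{n\in R}W_{i,n},
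\]
with $W_{i,n}$ from \eqref{tubes}. This closed set misses $E_i$ by Proposition~\ref{thin}(c). Given $x\in X$, let $N:=\{n\mid x\in W_{1,n}\}$. If $R\cap N=\emptyset$, then $x\in A_{R,1}$. If $R\subset N$, then $x\in A_{R,2}$, since $W_{1,n}\cap W_{2,n}=\emptyset$. Hence these sets cover $X$.

In either case, apply Theorem~\ref{obstacles} with all $\xi_\gamma\in\{1,2\}$, and define
\begin{equation}\label{pair}
\Om_i:=K\setminus\bigcup\{S_{\gamma,m}\mid\xi_\gamma=i,\ m\in\N\}\supset K\cap E_i,\qquad i=1,2.
\end{equation}
These sets are relatively open by local finiteness. They are dense in $K$ and quasi-nearly convex by Proposition~\ref{thin}(a). Their intersection is thus dense in $K$, but it has no dense star-shaped subset. In particular, it is not quasi-nearly convex. This also proves the last assertion. \h

For $K=X$, the bounds on $\theta$ from Section~2 give the following consequence.

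\begin{corollary}
Consider the assertion that any two dense open quasi-nearly convex subsets of $X$ have a quasi-nearly convex intersection.
\begin{enumerate}
\item It is true if $X$ is separable.
\item It is false if $\dens(X)\ge2^{\aleph_0}$, in particular for $\ell_\infty$, $L_\infty[0,1]$, and $C[0,1]^*$.
\item For $X=\ell_2(\omega_1)$, it is false under the continuum hypothesis and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$. Hence it is independent of ZFC.
\end{enumerate}
\end{corollary}

The class $G_\delta$ in Theorem~\ref{main} cannot be replaced by $F_\sigma$ for any infinite-dimensional $K$, even if the quasi-relative interiors have a dense intersection.

\begin{example}
With the notation from the proof of Proposition~\ref{thin}, let $\Om_i:=(K\cap E_i)\cup D_0$ for $i=1,2$. The set $D_0$ is the union of the $r_n$-separated sets $\{d_\alpha\in D_0\mid\{\alpha\}\text{ is $n$-admissible}\}$. Hence $\Om_1$ and $\Om_2$ are quasi-nearly convex $F_\sigma$ sets with closure $K$. We have
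\[
\Om_1\cap\Om_2=\qri(\Om_1)\cap\qri(\Om_2)=D_0.
\]
This set is dense in $K$, and it contains no nondegenerate segment because it is linearly independent.
\end{example}

Next we allow different closures. Under the classical relative interior qualification condition on the closures, the range of validity of the rule can again be described exactly.

\begin{theorem}\label{qualified}
Let $K_1,\ldots,K_m\subset X$, $m\ge2$, be closed convex sets with $\bigcap_i\ri(K_i)\ne\emptyset$, and let $L:=\bigcap_i\aff(K_i)$. The following are equivalent:
\begin{enumerate}
\item $L$ has finite codimension in each $\aff(K_i)$, and $\dens(L)<\min\{\dd,\rr\}$.
\item $\bigcap_i\Om_i$ is quasi-nearly convex for all quasi-nearly convex $G_\delta$ sets $\Om_i$ with $\overline{\Om_i}=K_i$.
\end{enumerate}
In this case, $\bigcap_i\Om_i$ has closure $\bigcap_iK_i$ and quasi-relative interior $\bigcap_i\qri(\Om_i)$.
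\end{theorem}
{\bf Proof.} Put $K:=\bigcap_iK_i$ and $O:=\bigcap_i\ri(K_i)$. After a translation, $0\in O$, and the sets $L_i:=\aff(K_i)$ are closed linear subspaces. The convex set $O$ is open in $L$ and contains $tK$ for $0\le t<1$. Hence
\[
\overline O=K,\qquad\aff(K)=L,\qquad\qri(K)=O,\qquad\dens(K)=\dens(L).
\]

(a)$\Longrightarrow$(b): Let $C_i\subset\Om_i$ be convex and dense in $K_i$, and let $T_i\colon L_i\to L_i/L$ be the quotient map. The closure of the finite-dimensional convex set $T_i(C_i)$ is a neighborhood of zero, so $T_i(C_i)$ is one too. By Lemma~\ref{section}, $C_i\cap L$ is dense in $K_i\cap L$. Thus $C_i\cap O$ is dense in $K$, and by \eqref{trace} the $G_\delta$ set $\Om_i\cap K$ is quasi-nearly convex with closure $K$. Theorem~\ref{main} gives the same conclusion for $\bigcap_i\Om_i$. By \eqref{trace}, its quasi-relative interior is $O\cap\bigcap_i\Om_i=\bigcap_i\qri(\Om_i)$.

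(b)$\Longrightarrow$(a): Suppose first that some quotient, say $L_1/L$, is infinite-dimensional. Then there is a discontinuous linear functional $\varphi$ on $L_1$ that vanishes on $L$. The convex set $\{x\in\ri(K_1)\mid\varphi(x)=1\}$ is dense in $K_1$, so the $G_\delta$ set $\Om_1:=K_1\setminus L$ is quasi-nearly convex with closure $K_1$. Taking $\Om_i:=K_i$ for $i>1$, we get an empty intersection, contrary to (b).

Suppose next that $\dens(L)\ge\theta$. Denote the two sets \eqref{pair} for $K$ by $U_1,U_2$. Put $\Om_i:=K_i\setminus(K\setminus U_i)$ for $i=1,2$, and $\Om_i:=K_i$ for $i>2$. Each $\Om_i$ is relatively open in $K_i$. For $i=1,2$, let $N_i$ be an algebraic complement of $L$ in $L_i$. The affine subspace $E_i$ is dense in $L$, so $E_i+N_i$ is dense in $L_i$, and it meets $L$ exactly in $E_i$. Therefore the convex set $(E_i+N_i)\cap\ri(K_i)$ lies in $\Om_i$ and is dense in $K_i$. All the sets $\Om_i$ are thus quasi-nearly convex, while $\bigcap_i\Om_i=U_1\cap U_2$ is not. \h

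Under condition (a), the conclusions persist for all sets $\Om_i\subset K_i$ that contain a quasi-nearly convex $G_\delta$ set dense in $K_i$. This includes the sets in \cite[Corollary~4.8]{MMW} and, in Banach spaces, those in \cite[Proposition~3.3]{LMNW}.

The same cardinal governs the addition of functions.

\begin{corollary}
The upper semicontinuous quasi-nearly convex functions $X\to\R$ are stable under addition if and only if $\dens(X)<\min\{\dd,\rr\}$.
\end{corollary}
{\bf Proof.} Let $\dens(X)<\theta$, and let $f_1,f_2$ be such functions. The sets
\[
\Om_i:=\{(x,t_1,t_2)\in X\times\R^2\mid f_i(x)\le t_i\},\qquad i=1,2,
\]
are quasi-nearly convex. By upper semicontinuity, they are $G_\delta$ sets with the common interior point $(0,f_1(0)+1,f_2(0)+1)$. Theorem~\ref{qualified} shows that $\Om_1\cap\Om_2$ is quasi-nearly convex. So is $\epi(f_1+f_2)$, which is its image under $(x,t_1,t_2)\mapsto(x,t_1+t_2)$.

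If $\dens(X)\ge\theta$, take the open sets \eqref{pair} for $K=X$. Let $f_i$ equal $0$ on $\Om_i$ and $1$ elsewhere. Then $f_i$ is upper semicontinuous, and it is quasi-nearly convex because
\[
E_i\times[0,\infty)\subset\epi(f_i)\subset X\times[0,\infty).
\]
The set $\epi(f_1+f_2)$ is dense in $X\times[0,\infty)$. If it had a dense convex subset $C$, then $\{x\mid(x,t)\in C\text{ for some }t<1\}$ would be a dense convex subset of $\Om_1\cap\Om_2$, which is impossible. \h

\section{Quasi-Near Convexity and Approximation by Polytopes}

We now ask whether quasi-near convexity can be recognized by looking at finitely many points at a time.

\begin{definition}
A nonempty set $\Om\subset X$ has the {\sc polytope property} if for all $x_1,\ldots,x_k\in\Om$ and $\eps>0$ there are $y_1,\ldots,y_k$ such that $\|y_i-x_i\|<\eps$ for all $i$ and $\co\{y_1,\ldots,y_k\}\subset\Om$.
\end{definition}

Every quasi-nearly convex set has this property, and the property makes $\overline\Om$ convex. In $\R^n$ it also implies $\ri(\overline\Om)\subset\Om$. Indeed, a point of $\ri(\overline\Om)$ is interior, relative to $\aff(\Om)$, to a simplex with vertices in $\Om$, and it stays inside when the vertices are moved slightly within $\aff(\Om)$. In $\R^n$ the polytope property is therefore a reformulation of the intrinsic description in \cite[Proposition~5.2(d)]{LMN}. The next theorem shows how far this form of the description extends.

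\begin{theorem}\label{polytope}
Let $K\subset X$ be a closed convex set with $\qri(K)\ne\emptyset$. The following are equivalent:
\begin{enumerate}
\item $K$ is separable.
\item Every dense $G_\delta$ subset of $K$ with the polytope property is quasi-nearly convex.
\item Every dense relatively open subset of $K$ with the polytope property is quasi-nearly convex.
\end{enumerate}
\end{theorem}
{\bf Proof.} (a)$\Longrightarrow$(b): Let $\Om$ be such a set. In the completely metrizable space $K^\N$, consider the following conditions on a sequence $\{x_n\}$:
\[
\co\{x_1,\ldots,x_k\}\subset\Om;\qquad x_1\in\qri(K);\qquad x_n\in O\text{ for some }n.
\]
Here $k\in\N$, and $O$ runs over a countable base of nonempty relatively open subsets of $K$. Each condition defines a dense $G_\delta$ set. For the first one this follows from \eqref{opentuples} and the polytope property, for the second from Lemma~\ref{gdelta}, and for the third it is clear. By the Baire theorem, some sequence satisfies them all. Its convex hull lies in $\Om$, is dense in $K$, and has $x_1$ in its quasi-relative interior.

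(b)$\Longrightarrow$(c): This is a special case.

(c)$\Longrightarrow$(a): Let $K$ be nonseparable. For $\xi<\omega_1$, the closed set $A_\xi:=X\setminus\bigcup_nW_{\xi,n}$ misses $E_\xi$. For each $n$, a given point belongs to at most one of the sets $W_{\xi,n}$. Hence it lies in all but countably many $A_\xi$, and these sets cover $X$. Theorem~\ref{obstacles} gives a relatively open set
\[
\Om:=K\setminus\bigcup_{\xi<\omega_1,\ m\in\N}S_{\xi,m},\qquad S_{\xi,m}\cap E_\xi=\emptyset,
\]
no convex subset of which is dense in $K$.

Take any $x_1,\ldots,x_k\in K$ and $\eps>0$. By compactness and local finiteness, we may decrease $\eps$ so that the $\eps$-neighborhood of $\co\{x_1,\ldots,x_k\}$ meets only finitely many $S_{\xi,m}$. For each of them, the tuples in $K^k$ whose convex hull misses $S_{\xi,m}$ form a relatively open set. This set is dense, since it contains $(K\cap E_\xi)^k$. The intersection of these finitely many sets contains a tuple $(y_1,\ldots,y_k)$ with $\|y_i-x_i\|<\eps$ for all $i$, and its convex hull lies in $\Om$. Thus $\Om$ is dense in $K$ and has the polytope property, so (c) fails. \h

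\begin{remark}
The set $\Om$ just constructed is the intersection of the $\aleph_1$ dense relatively open quasi-nearly convex sets $K\setminus\bigcup_mS_{\xi,m}$. For nonseparable $K$, the countable family in Theorem~\ref{main}(b) therefore cannot be replaced by a family of size $\aleph_1$, even when the intersection is dense and relatively open.
\end{remark}

\section{Values of Quasi-Nearly Convex Mappings}

For $F\colon X\rightrightarrows Y$, write $\dom(F):=\{x\mid F(x)\neq\emptyset\}$ and $\gph(F):=\{(x,y)\mid y\in F(x)\}$. Our last result shows that the theorem on values \cite[Theorem~3.9]{NTY} extends to every Banach range space, but to no infinite-dimensional domain. Over such a domain it can fail at all points at once.

\begin{theorem}\label{values}
Let $D\subset X$ be a closed convex set with $\qri(D)\neq\emptyset$, and let $Y\ne\{0\}$. The following are equivalent:
\begin{enumerate}
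\item $D$ is finite-dimensional.
\item For every quasi-nearly convex $F\colon X\rightrightarrows Y$ with $\overline{\dom(F)}=D$, all values $F(x)$ with $x\in\qri(\dom(F))$ are quasi-nearly convex.
\item Every quasi-nearly convex $F\colon X\rightrightarrows Y$ with $\dom(F)=D$ whose graph is relatively open in $D\times Y$ has a connected value $F(x)$ for at least one $x\in D$.
\end{enumerate}
\end{theorem}
{\bf Proof.} (a)$\Longrightarrow$(b): Let $C\subset\gph(F)\subset\overline C$ with $C$ convex and $\qri(C)\neq\emptyset$, and let $T(x,y):=x$. The convex set $T(C)$ is dense in $D$, so $\qri(\dom(F))\subset\ri(D)=\ri(T(C))$. For $x\in\qri(\dom(F))$, Lemma~\ref{section} shows that $C\cap T^{-1}(x)$ is a dense convex subset of $\{x\}\times F(x)$ with nonempty quasi-relative interior.

(b)$\Longrightarrow$(c): The set $\qri(D)$ is nonempty, and quasi-nearly convex sets are connected.

(c)$\Longrightarrow$(a): Let $D$ be infinite-dimensional, and apply Proposition~\ref{thin} to $K:=D\times\R$ in $X\times\R$. By part (b) of that proposition, $(0,1)\notin\spn(E_\xi)$ for some $\xi$. The closed set
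\[
\Lambda:=\big\{\big((x,0),(x,1)\big)\mid x\in X\big\}
\]
is then disjoint from $E_\xi\times E_\xi$. Lemma~\ref{segments} with $\delta=1$ gives an open set $V\supset E_\xi$ that contains none of the segments $\{x\}\times[0,1]$. The set
\[
U:=\{(x,t)\in K\mid(x,t)\in V\text{ or }t\notin[0,1]\}
\]
is relatively open in $K$, and it is quasi-nearly convex by Proposition~\ref{thin}(a).

Choose $y^*\in Y^*\setminus\{0\}$ and define
\[
F(x):=\{y\in Y\mid(x,\langle y^*,y\rangle)\in U\}.
\]
Under an isomorphism of $Y$ onto $\R\times\ker y^*$ with first component $y^*$, the graph of $F$ becomes $U\times\ker y^*$. Hence it is quasi-nearly convex and relatively open in $D\times Y$. For every $x\in D$, the set $y^*(F(x))$ contains $\R\setminus[0,1]$ and omits a point of $[0,1]$. Thus $\dom(F)=D$, and $F(x)$ is disconnected for all $x\in D$. \h

For an infinite-dimensional space $X$ and $D=X$, the mapping just constructed has an open, hence quasi-regular, graph, and all its values are nonempty and open. So the quasi-near convexity of the values assumed in \cite[Theorem~6.2(b)]{LMN} does not follow, at even one point, from the other hypotheses of that theorem.

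\begin{thebibliography}{99}
\small
\bibitem{AS} A.~Arbieto and M.~Saavedra, Dense lineable criterion for linear dynamics, arXiv:2502.03352.

\bibitem{Blass} A.~Blass, Combinatorial cardinal characteristics of the continuum, in {\em Handbook of Set Theory}, Springer, Dordrecht, 2010, 395--489.

\bibitem{BL} J.~M.~Borwein and A.~S.~Lewis, Partially finite convex programming, Part~I: Quasi relative interiors and duality theory, {\em Math. Program.} 57 (1992), 15--48.

\bibitem{Gri} S.~Grivaux, Construction of operators with prescribed behaviour, {\em Arch. Math.} 81 (2003), 291--299.

\bibitem{KW} A.~Kamburelis and B.~W\c{e}glorz, Splittings, {\em Arch. Math. Logic} 35 (1996), 263--277.

\bibitem{LMN} V.~S.~T.~Long, B.~S.~Mordukhovich, and N.~M.~Nam, Generalized relative interiors and generalized convexity in infinite dimensions, arXiv:2307.15869.

\bibitem{LMNW} V.~S.~T.~Long, B.~S.~Mordukhovich, N.~M.~Nam, and L.~White, Qualitative and generalized differentiation properties of optimal value functions with applications to duality, arXiv:2507.07377.

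\bibitem{Minty} G.~J.~Minty, On the maximal domain of a ``monotone'' function, {\em Michigan Math. J.} 8 (1961), 135--137.

\bibitem{MMW} S.~M.~Moffat, W.~M.~Moursi, and X.~Wang, Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions, arXiv:1507.07145.

\bibitem{Myc} J.~Mycielski, Independent sets in topological algebras, {\em Fund. Math.} 55 (1964), 139--147.

\bibitem{NTY} N.~M.~Nam, N.~N.~Thieu, and N.~D.~Yen, Near convexity and generalized differentiation, arXiv:2302.08986.

\bibitem{Phelps} R.~R.~Phelps, Some topological properties of support points of convex sets, {\em Israel J. Math.} 13 (1972), 327--336.

\bibitem{SV} P.~\v{S}t\v{e}p\'anek and P.~Vop\v{e}nka, Decomposition of metric spaces into nowhere dense sets, {\em Comment. Math. Univ. Carolin.} 8 (1967), 387--404.

\bibitem{ST} P.~Szewczak and B.~Tsaban, Products of Menger spaces: a combinatorial approach, arXiv:1603.03361.

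\bibitem{Yamabe} H.~Yamabe, On an extension of the Helly's theorem, {\em Osaka Math. J.} 2 (1950), 15--17.
\end{thebibliography}
\end{document}
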